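# On convergence of the Levenberg–Marquardt method from full neighborhoods of critical solutions of constrained equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Near critical solutions of constrained equations the Lipschitzian error bound fails, and the existing theory of Newton-type methods covers only starlike domains of starting points associated with directions of 2-regularity. We study the full-step Levenberg–Marquardt method on a whole neighborhood of such a solution, without 2-regularity. The mapping is assumed to have a Lipschitz-continuous second derivative, and its Jacobian to satisfy a stratification condition along the solution set. When the regularization parameter is any fixed positive multiple of the residual, we prove that the method converges locally at a uniform R-linear rate if and only if a square-root error bound holds. As a consequence, it converges linearly near every solution of every linear complementarity problem in the smooth constrained reformulation. For smooth equality-constrained optimization with arbitrarily degenerate constraints, and for almost every Hessian of the objective at the stationary point, it converges linearly near every Lagrange multiplier, including the critical ones. For an isolated solution with polyhedral constraints and the square-root error bound, any power $\tau\in[1,2)$ of the residual may serve as the parameter. This range is sharp: such a solution can repel the method with $\tau\ge2$, as well as the constrained Gauss–Newton and LP-Newton methods.

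**Keywords** Levenberg–Marquardt method · constrained equations · critical solutions · Hölderian error bound · complementarity problem · critical Lagrange multipliers

**Mathematics Subject Classification** 47J05 · 65H10 · 65K15 · 90C33

## 1 Introduction

The local theory of Newton-type methods for equations with singular, possibly nonisolated, solutions has two branches. The first began with the analysis of the Levenberg–Marquardt (LM) method in [19, 7], and was carried over to constrained equations in [16, 3, 6]. It assumes a Lipschitzian error bound and yields superlinear convergence from every point near the solution. The second originates in [10] and was developed in [13, 9, 15]. It deals with critical solutions, where that bound fails. Assuming 2-regularity in a suitable direction, it yields linear convergence from a starlike domain around this direction. It gives no information about other starting points, or about problems without such a direction.

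The results we know under weaker error bounds do not close this gap. At a singular isolated solution of a smooth unconstrained equation, the exponent in a Hölderian error bound is at most $1/2$ [1, Proposition 1]. For such exponents the one-step estimates in [1] give no contraction. Convergence is then obtained in [1] from a Łojasiewicz inequality, with a sufficiently small power of the residual as the parameter.

The closest results on rates concern other, unconstrained, algorithms. In [4], gradient descent with special stepsizes is shown to converge nearly linearly under quartic growth and a constant rank condition along the solution set. In [5], linear convergence of an LM-preconditioned subgradient method is derived from a "weak alignment" property of the Jacobian near solutions, with stepsizes and parameters tuned to constants of the problem.

Our aim is a theory on a full neighborhood for the basic constrained LM method, with unit steps and no tuning. The mapping is assumed throughout to have a Lipschitz-continuous second derivative. The main result, Theorem 3.1, makes two further assumptions: the square-root error bound, and a stratification condition that involves the Jacobian at solutions only. It gives uniform R-linear convergence when the parameter is any positive multiple of the residual. The error bound is necessary for this conclusion, and the stratification condition cannot be dropped.

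The analysis starts from a device in [15, Proposition 3.1, Remark 3.1], where the Gauss–Newton residual is estimated at a feasible point roughly halfway to the solution. We insert such a point into the optimality condition of the LM subproblem. This gives a Lyapunov function even when the Jacobian is nowhere invertible and the residual is not monotone. The computation is of the Fejér type familiar from proximal methods. Monotonicity of the LM error was obtained in [11] under the tangential cone condition, which is not assumed here. The second ingredient is a rule for changing the solution at which the Lyapunov function is centered as the residual decreases.

Section 2 describes the problem, the methods and the assumptions. Section 3 proves the main theorem. Section 4 treats polyhedral constraints and shows that the conclusion fails for the methods considered in [15]. Sections 5 and 6 verify the assumptions for complementarity systems and for Lagrange systems. Section 7 lists what remains open.

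Our notation is as follows. Norms are Euclidean unless stated otherwise, and $B(u,\varepsilon)$ is the closed ball of radius $\varepsilon$ around $u$. We write $u_J$ for the subvector of $u$ indexed by $J$, $x\circ y$ for the componentwise product, and $A|_E$ for the restriction of a linear operator $A$ to a subspace $E$. The space of symmetric operators on $E$, identified with symmetric bilinear forms, is $\operatorname{Sym}(E)$.

## 2 Problem setting and preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^q$, and let $P\subset\mathbb R^p$ be closed and convex. Denote by $S$ the solution set of

$$\Phi(u)=0,\qquad u\in P, \tag{1}$$

and fix $\bar u\in S$. No relation between $p$ and $q$ is required. Our standing assumption is that $\Phi$ is twice differentiable on a ball $\mathcal B=B(\bar u,\bar\varepsilon)$, and that for some $L\ge1$

$$\|\Phi''(u)\|\le L,\qquad \|\Phi''(u)-\Phi''(w)\|\le L\|u-w\|\qquad\text{for all } u,w\in\mathcal B. \tag{2}$$

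We take $\bar\varepsilon\le1$ so small that $\|\Phi\|\le1$ on $\mathcal B$.

Given $u^k\in P$, the constrained LM method sets $u^{k+1}=u^k+v^k$, where $v^k$ solves

$$\text{minimize }\ \|\Phi(u)+\Phi'(u)v\|^2+\sigma\|v\|^2\quad\text{subject to }\ u+v\in P \tag{3}$$

with $u=u^k$ and $\sigma=\sigma_k>0$. If $\Phi(u^k)=0$, we put $v^k=0$. We allow any parameters such that, whenever $0<\|\Phi(u^k)\|\le 1$,

$$\theta_1\|\Phi(u^k)\|^\tau\le\sigma_k\le\theta_2\|\Phi(u^k)\|, \tag{4}$$

where $0<\theta_1\le\theta_2$ and $\tau\ge1$ are fixed. This includes the usual choice $\sigma_k=\theta\|\Phi(u^k)\|^\tau$. Comparison with $v=0$ in (3) shows that

$$\|v^k\|\le\|\Phi(u^k)\|/\sqrt{\sigma_k}. \tag{5}$$

Taking $\sigma=0$ in (3) gives the constrained Gauss–Newton (GN) method. The LP-Newton (LPN) method [6], with the Euclidean or the maximum norm, computes its step from

$$\text{minimize }\ \max\left\{\frac{\|\Phi(u)+\Phi'(u)v\|}{\|\Phi(u)\|^2},\ \frac{\|v\|}{\|\Phi(u)\|}\right\}\quad\text{subject to }\ u+v\in P. \tag{6}$$

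The superlinear convergence theory for the LM and LPN methods rests on the error bound

$$\operatorname{dist}(u,S)=O(\|\Phi(u)\|)\quad\text{as } u\in P \text{ tends to }\bar u. \tag{7}$$

In this paper we call $\bar u$ critical if (7) fails. In place of (7) we use the *square-root error bound*: for some $\kappa>0$,

$$\operatorname{dist}(u,S)^2\le\kappa\|\Phi(u)\|\quad\text{for all } u\in P\text{ near }\bar u. \tag{8}$$

For $s\in S$, the solution set of the problem linearized at $s$ is the closed convex set

$$Z(s)=\{z\in P\mid \Phi'(s)(z-s)=0\}.$$

**Definition 2.1** Problem (1) is *stratified at $\bar u$ with depth $m$* if there exist sets $\bar u\in S_0\subset S_1\subset\dots\subset S_m=S$ and a constant $c>0$ such that

$$c\,d_j(s)\operatorname{dist}(u,Z(s))\le\|\Phi'(s)(u-s)\| \tag{9}$$

for all $j=0,\dots,m$ and all $s\in S_j$ and $u\in P$ near $\bar u$. Here $d_0(s)=1$, and $d_j(s)=\operatorname{dist}(s,S_{j-1})$ for $j\ge1$.

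For $P=\mathbb R^p$, condition (9) says that the nonzero singular values of $\Phi'(s)$ are at least $c\,d_j(s)$. Thus the Jacobian may lose rank along $S$, but a nonzero singular value can be small only if a solution of a lower stratum is proportionally close. A simple instance is $\Phi(u)=u_1u_2$ on $\mathbb R^2$, with $m=1$ and $S_0=\{0\}$.

Whenever (8) and (9) are assumed, we reduce $\bar\varepsilon$ so that they hold on $\mathcal B$, and we take $c\le1$. Then $c\,d_j(s)\le1$ for $s\in\mathcal B$.

## 3 Constrained Levenberg–Marquardt method

Two examples indicate the difficulties. If $\sigma=\theta\|\Phi(u)\|$ with $\theta$ large relative to $L$, then LM is a descent method for the residual (see [17]). For other $\theta$ this is false, however close the iterate is to the solution.

**Example 3.1** Let $P=\mathbb R^2$, $\Phi(u)=u_1^2+Ku_2^2$ with $K\ge1$, and $\sigma=\Phi(u)$. At $u=\rho(1,1/K)$ with $\rho>0$, we have $\rho^2\le\Phi(u)\le2\rho^2$ and $v=-2\rho\,\Phi(u)(1,1)/(8\rho^2+\Phi(u))$. The linearized residual is positive, so $\Phi(u+v)\ge\Phi(v)\ge K\Phi(u)/25$.

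The next example shows that (8), unlike (7), does not suffice by itself.

**Example 3.2** Let $P=\mathbb R^2$ and $\Phi(x,y)=x^2-\psi(y)$, where $\psi\ge0$ is smooth and $\psi(0)=0$. Then (8) holds at $\bar u=0$, because

$$\operatorname{dist}((x,y),S)\le\big||x|-\sqrt{\psi(y)}\big|\le|\Phi(x,y)|^{1/2}.$$

The line $x=0$ is invariant under the LM iteration. For $\psi(y)=y^4$ and $\sigma=\theta|\Phi|$, the iteration on this line is $y\mapsto y-4y^3/(\theta+16y^2)$, which converges sublinearly. For $\psi(y)=e^{-1/y^2}\sin^2(1/y)$, the positive local maxima of $\psi$ give fixed points of the iteration that are not solutions and accumulate at $0$.

We now turn to the analysis. The first two statements use neither (8) nor Definition 2.1.

**Lemma 3.1** *Let $s\in S\cap\mathcal B$ and $u\in P\cap\mathcal B$, and let $z$ be the projection of $u$ onto $Z(s)$. Then $w=(s+z)/2$ belongs to $P$, and*

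$$\|\Phi(u)+\Phi'(u)(w-u)\|\le\frac L{12}\|u-s\|^3+\frac L2\|u-s\|\,\|u-z\|. \tag{10}$$

*Proof* The inclusion follows from convexity. Set $e=u-s$. Since $w-u=-e/2+(z-u)/2$ and $\Phi'(s)(z-u)=-\Phi'(s)e$, we have

$$\Phi(u)+\Phi'(u)(w-u)=\Big(\Phi(u)-\tfrac12(\Phi'(u)+\Phi'(s))e\Big)+\tfrac12(\Phi'(u)-\Phi'(s))(z-u).$$

The first term is the error of the trapezoidal rule for $\Phi(u)=\int_0^1\Phi'(s+te)e\,dt$. By (2), the derivative of the integrand is Lipschitz-continuous with constant $L\|e\|^3$, so this error is at most $L\|e\|^3/12$. The norm of the second term is at most $L\|e\|\|u-z\|/2$. $\square$

Put $b=\theta_2+L$ and $a=2/b$. For $s\in S$, define

$$V_s(u)=\|u-s\|^2+2a\|\Phi(u)\|.$$

**Proposition 3.1** *Let $s\in S\cap\mathcal B$ and $\gamma\in(0,1]$ satisfy*

$$\gamma\operatorname{dist}(u,Z(s))\le\|\Phi'(s)(u-s)\|\quad\text{for all } u\in P\cap\mathcal B. \tag{11}$$

*Let $u\in P\cap\mathcal B$ and $0<\sigma\le\theta_2\|\Phi(u)\|$, let $v$ solve (3), and suppose that $u^+=u+v\in\mathcal B$. Then*

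$$V_s(u^+)\le V_s(u)-a\|\Phi(u)\|+\frac{3b^4V_s(u)^3}{\gamma^2\sigma}. \tag{12}$$

*Proof* Let $e$, $z$ and $w$ be as in Lemma 3.1 and its proof. Set

$$\delta=\|u-z\|,\quad r=\Phi(u)+\Phi'(u)v,\quad \omega=\Phi(u)+\Phi'(u)(w-u),\quad D=\|v\|^2+\|r\|^2/\sigma.$$

The optimality condition for (3) gives $\langle\Phi'(u)^\top r+\sigma v,\,w-u^+\rangle\ge0$. Since $\Phi'(u)(w-u^+)=\omega-r$, it follows that

$$\sigma\langle v,u^+-w\rangle\le\langle r,\omega-r\rangle\le\tfrac12(\|\omega\|^2-\|r\|^2).$$

On the other hand, $u^+-w=v+e/2+(u-z)/2$, and so

$$\begin{aligned}4\langle v,u^+-w\rangle&=\|e+v\|^2-\|e\|^2+3\|v\|^2+2\langle v,u-z\rangle\\&\ge\|e+v\|^2-\|e\|^2+2\|v\|^2-\delta^2.\end{aligned}$$

Together, these relations yield

$$\|u^+-s\|^2+2D\le\|u-s\|^2+\delta^2+2\|\omega\|^2/\sigma. \tag{13}$$

The same quantity $D$ controls any growth of the residual. Indeed, by (2) and the bound on $\sigma$,

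$$\|\Phi(u^+)\|\le\|r\|+\frac L2\|v\|^2\le\sqrt{\theta_2\|\Phi(u)\|D}+\frac L2D\le\frac12\|\Phi(u)\|+\frac b2D. \tag{14}$$

Multiplying (14) by $2a$ and adding (13), we obtain

$$V_s(u^+)\le V_s(u)-a\|\Phi(u)\|+\delta^2+2\|\omega\|^2/\sigma.$$

It remains to estimate the last two terms. Write $V=V_s(u)$. By (11) and (2),

$$\gamma\delta\le\|\Phi'(s)e\|\le\|\Phi(u)\|+L\|e\|^2/2\le bV.$$

Then (10) gives $\|\omega\|\le b^2V^{3/2}/\gamma$. Moreover, $\sigma\le b^2V$, whence $\delta^2\le b^4V^3/(\gamma^2\sigma)$. This proves (12). $\square$

To use (12), we need a solution $s$ that is close to $u$ and admits a reasonably large $\gamma$. The nearest solution need not have the second property. In that case Definition 2.1 provides a nearby solution in a lower stratum, and such a replacement can occur at most $m$ times. From now on in this section, let

$$1\le\tau<\tau_m:=1+\frac2{3^{m+1}-1},\qquad \alpha:=1-\frac{(3^m-1)(\tau-1)}2. \tag{15}$$

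Note that $\tau_0=2$ and $0<\alpha\le1$, and that $\alpha=1$ if $\tau=1$ or $m=0$.

**Lemma 3.2** *Let (1) be stratified at $\bar u$ with depth $m$, and let (8) and (15) hold. For every $M>0$ there exists $K>0$ with the following property. For each $u\in P$ close enough to $\bar u$ with $t:=\|\Phi(u)\|^{1/2}>0$, there exist $s\in S\cap\mathcal B$ and $\gamma\in(0,1]$ satisfying (11), and $R>0$, such that*

$$V_s(u)\le R^2,\qquad R\le Kt^\alpha,\qquad \gamma\ge MR^3/t^{1+\tau}. \tag{16}$$

*Proof* Set $\alpha_i=1-(3^i-1)(\tau-1)/2$. Then $\alpha_0=1$, $\alpha_m=\alpha$, and $\alpha_{i+1}=3\alpha_i-1-\tau\le\alpha_i$. By (15), $\alpha_{m+1}>0$. Define

$$R_0=(\kappa+2a)^{1/2}t,\qquad \gamma_i=MR_i^3/t^{1+\tau},\qquad R_{i+1}=R_i+\gamma_i/c.$$

As $t\le1$, induction gives $R_i\le K_it^{\alpha_i}$ and $\gamma_i\le MK_i^3t^{\alpha_{i+1}}$, with constants $K_i$ independent of $u$. Hence $\|u-\bar u\|+R_m\le\bar\varepsilon$ and $\gamma_m\le c$ for $u$ close to $\bar u$. We take $K=K_m$.

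Let $s^0\in S_m=S$ be a solution nearest to $u$. By (8), $V_{s^0}(u)\le R_0^2$.

Suppose that $s^i\in S_{m-i}$ with $V_{s^i}(u)\le R_i^2$ has been found. Then $s^i\in\mathcal B$. If $c\,d_{m-i}(s^i)\ge\gamma_i$, then by (9) the assertion holds with $s=s^i$, $R=R_i$ and $\gamma=c\,d_{m-i}(s^i)$. This is necessarily the case when $i=m$.

Otherwise $i<m$, and there exists $s^{i+1}\in S_{m-i-1}$ with $\|s^{i+1}-s^i\|<\gamma_i/c$. The function $s\mapsto V_s(u)^{1/2}$ is Lipschitz-continuous with constant $1$. Thus $V_{s^{i+1}}(u)\le R_{i+1}^2$, and the construction continues. $\square$

We can now prove the main result.

**Theorem 3.1** *Let $P$ be closed and convex, and let $\Phi$ satisfy (2) near a solution $\bar u$ of (1). Assume that (1) is stratified at $\bar u$ with depth $m$, and that (8) holds. Let $0<\theta_1\le\theta_2$ be arbitrary, and let $\tau$ and $\alpha$ be as in (15).*

*Then there exist $\varepsilon>0$ and $C>0$ such that, for every $u^0\in P\cap B(\bar u,\varepsilon)$, every LM sequence satisfying (4) converges to some $u^*\in S$, and*

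$$\|u^k-u^0\|\le C\|\Phi(u^0)\|^{\alpha/2}\quad\text{for all } k. \tag{17}$$

*If $\tau=1$, or if $m=0$ and $\tau\in[1,2)$, then in addition*

$$\|u^k-u^*\|+\|\Phi(u^k)\|^{1/2}\le C\beta^k\|\Phi(u^0)\|^{1/2}\quad\text{for all } k, \tag{18}$$

*where $\beta\in(0,1)$ does not depend on the sequence.*

*Proof* Since $\tau<2$, by (4) and (5) there is $\varepsilon_1\in(0,\bar\varepsilon]$ such that a step from any point of $P\cap B(\bar u,\varepsilon_1)$ ends in $\mathcal B$. Define $M>0$ by $M^2=3b^42^{\tau+2}/(a\theta_1)$, and take $K$ from Lemma 3.2. Choose $\varepsilon_2>0$ so that, for all $u\in P\cap B(\bar u,\varepsilon_2)$, that lemma applies and

$$\|u-\bar u\|+2K\|\Phi(u)\|^{\alpha/2}\le\varepsilon_1.$$

We first show that the residual is eventually halved. Let $u^k\in P\cap B(\bar u,\varepsilon_2)$ and $t=\|\Phi(u^k)\|^{1/2}>0$, and let $s,\gamma,R$ be given by Lemma 3.2 for $u=u^k$. Consider any $j\ge k$ such that

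$$V_s(u^j)\le R^2,\qquad \|\Phi(u^j)\|>t^2/2.$$

Then $\|u^j-u^k\|\le2R$, so $u^j\in B(\bar u,\varepsilon_1)$ and Proposition 3.1 applies at $u^j$. Since $\sigma_j\ge\theta_12^{-\tau}t^{2\tau}$, the last term of (12) is, by (16), at most

$$3b^4R^6\cdot\frac{t^{2+2\tau}}{M^2R^6}\cdot\frac{2^\tau}{\theta_1t^{2\tau}}=\frac{at^2}4.$$

Consequently,

$$V_s(u^{j+1})\le V_s(u^j)-at^2/4.$$

We apply this for $j=k,k+1,\dots$ in turn. As $V_s\ge0$, there is a first index $k'>k$ with $\|\Phi(u^{k'})\|\le t^2/2$. Moreover, $V_s(u^j)\le R^2$ for $k\le j\le k'$. For these $j$ we therefore have

$$k'-k\le\frac{4K^2}at^{2\alpha-2},\qquad\|u^j-u^k\|\le2Kt^\alpha,\qquad\|\Phi(u^j)\|\le\frac{K^2}{2a}t^{2\alpha}. \tag{19}$$

Now put $K'=2K/(1-2^{-\alpha/2})$. Choose $\varepsilon$ so that $\|u^0-\bar u\|+K'\|\Phi(u^0)\|^{\alpha/2}\le\varepsilon_2$ for all $u^0\in P\cap B(\bar u,\varepsilon)$. Set $k_0=0$ and $t_n=\|\Phi(u^{k_n})\|^{1/2}$. Let $k_{n+1}$ be the index $k'$ corresponding to $k=k_n$. If $t_n=0$, the sequence is constant from then on, and we put $k_{n+1}=k_n+1$.

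By induction using (19), $t_{n+1}\le t_n/\sqrt2$ and all $u^{k_n}$ lie in $B(\bar u,\varepsilon_2)$. Thus the indices $k_n$ are well defined, and summation gives

$$\|u^k-u^{k_n}\|\le K't_n^\alpha\quad\text{for all } k\ge k_n.$$

This proves (17) and shows that $\{u^k\}$ is a Cauchy sequence. Its limit $u^*$ is in $S$, since $t_n\to0$.

Finally, let $\alpha=1$. Then $k_{n+1}-k_n\le N:=\max\{1,4K^2/a\}$. For $k_n\le k<k_{n+1}$ we have $n>k/N-1$, and

$$\|u^k-u^*\|+\|\Phi(u^k)\|^{1/2}\le\big(2K'+K/\sqrt{2a}\big)\,2^{-n/2}t_0.$$

This gives (18) with $\beta=2^{-1/(2N)}$. $\square$

For stratified problems, the error bound characterizes uniform linear convergence.

**Corollary 3.1** *Let (2) hold, and let (1) be stratified at $\bar u$. For the LM method with $\sigma_k=\theta\|\Phi(u^k)\|$, the following are equivalent.*

*(a) The error bound (8) holds.*

*(b) For every $\theta>0$ there are $C>0$ and $\beta\in(0,1)$ such that (18) holds, with some $u^*\in S$, for all $u^0\in P$ near $\bar u$.*

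*(c) For some $\theta>0$, $C>0$ and $\beta\in(0,1)$, and all $u^0\in P$ near $\bar u$, the iterates are well defined and $\|\Phi(u^k)\|\le C\beta^k\|\Phi(u^0)\|$ for all $k$.*

*The implication from (c) to (a) does not require stratification.*

*Proof* Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). Under (c), estimate (5) gives

$$\sum_k\|v^k\|\le\sum_k\big(\|\Phi(u^k)\|/\theta\big)^{1/2}=O(\|\Phi(u^0)\|^{1/2}).$$

Hence the iterates converge to a solution within distance $O(\|\Phi(u^0)\|^{1/2})$ of $u^0$, which is (a). $\square$

## 4 Polyhedral constraints, and the Gauss–Newton and LP-Newton methods

Let $P=\{u\mid\langle\ell^i,u\rangle\le\pi_i,\ i\in I\}$ with a finite set $I$, and let $I_0$ index the constraints active at $\bar u$. For $J\subset I_0$, put $E_J=\{v\mid\langle\ell^i,v\rangle=0,\ i\in J\}$. We need Hoffman's bound [12] with an explicit constant, and include the standard argument.

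**Lemma 4.1** *There is a neighborhood $U$ of $\bar u$ with the following property. If $A$ is a matrix such that the nonzero singular values of $A|_{E_J}$ are at least $\gamma>0$ for every $J\subset I_0$, then*

$$\gamma\operatorname{dist}\big(u,\{z\in P\mid A(z-s)=0\}\big)\le\|A(u-s)\|\quad\text{for all } s,u\in P\cap U.$$

*Proof* Let $z$ be the projection of $u$ onto the set in question. Since $\|z-u\|\le\|s-u\|$, for $U$ small only constraints from $I_0$ can be active at $z$. Thus

$$u-z=A^\top\zeta+\sum_{i\in J}\nu_i\ell^i,$$

where $\zeta\in\operatorname{im}A$, all $\nu_i>0$, and $J\subset I_0$ consists of constraints active at $z$.

Choose such a representation with the smallest $|J|$. Then $\operatorname{im}A^\top\cap E_J^\perp=\{0\}$. Otherwise a nontrivial relation $A^\top\zeta'=\sum_{i\in J}\nu'_i\ell^i$ could be used to eliminate one $\nu_i$ while keeping the others nonnegative. Hence $\ker A+E_J=\mathbb R^p$, and so $\zeta\in A(E_J)$.

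The projection of $u-z$ onto $E_J$ equals $(A|_{E_J})^\top\zeta$. Therefore $\|u-z\|\ge\gamma\|\zeta\|$. Since $\langle\ell^i,u-z\rangle\le0$ for $i\in J$, we conclude that

$$\|u-z\|^2\le\langle\zeta,A(u-z)\rangle\le\gamma^{-1}\|u-z\|\,\|A(u-s)\|.\qquad\square$$

**Corollary 4.1** *Let $P$ be polyhedral, and let (2) and (8) hold. Assume that $\bar u$ is an isolated solution or, more generally, that for each $J\subset I_0$ the rank of $\Phi'(s)|_{E_J}$ is the same for all $s\in S$ near $\bar u$. Then the conclusions of Theorem 3.1, including (18), hold for every $\tau\in[1,2)$.*

*Proof* The nonzero singular values of a continuous family of matrices of constant rank are locally bounded away from zero. By Lemma 4.1, problem (1) is stratified with depth $0$. $\square$

The interval $[1,2)$ cannot be enlarged. For $\Phi(u)=u^2$ on $\mathbb R$ and $\sigma=\theta|\Phi|^\tau$ with $\tau<1$, the iteration is $u\mapsto u-2u^3/(4u^2+\theta|u|^{2\tau})$, which converges sublinearly. The next example covers $\tau\ge2$, together with the GN and LPN methods. These are exactly the methods analyzed in [15].

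**Example 4.1** Fix $\theta>0$ and $K>0$ with $K^2>5\max\{1,\theta\}$. Let $P=\mathbb R^2_+$ and $\Phi=(Q,K\Psi)$, where

$$Q(x,y)=2x^2+xy+2y^2,\qquad\Psi(x,y)=8x^3+7x^2y+7xy^2+8y^3.$$

The only solution is $0$, and (8) holds, so Corollary 4.1 applies. The second component of $\Phi''(0)$ vanishes, so there are no directions of 2-regularity.

Consider either the steps (3) with $0\le\sigma\le\theta\|\Phi(u)\|^2$, or the steps (6). We claim that there are $\mu_0,\rho_0>0$ such that every sequence starting in the cone

$$\Gamma=\{(x,y)\in\mathbb R^2_+\setminus\{0\}\mid\min\{x,y\}\le\mu_0\max\{x,y\}\}$$

leaves the box $[0,\rho_0]^2$.

By symmetry, let $u=\rho d$ with $d=(1,\mu)$ and $0\le\mu\le\mu_0$. Write the next iterate as $\rho w$. The linearized residual is $(\rho^2q_d(w),K\rho^3\psi_d(w))$, where

$$q_d(w)=Q'(d)w-Q(d),\qquad\psi_d(w)=\Psi'(d)w-2\Psi(d).$$

The set $\Delta(d)=\{w\ge0\mid q_d(w)=0\}$ is a segment with endpoint $w(d)=(0,Q(d)/(1+4\mu))$. For $\mu=0$, this segment is given by $w_1=(2-w_2)/4$ with $0\le w_2\le2$, and on it $\psi_d(w)=w_2-4$.

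The objective of (3), divided by $\rho^6$, is

$$\rho^{-2}q_d(w)^2+K^2\psi_d(w)^2+\varsigma\|w-d\|^2,\qquad \varsigma=\sigma/\rho^4\le\theta Q(d)^2+o(1).$$

Let $\rho\to0$ along any sequence on which $d$ and $\varsigma$ converge. Comparison with the feasible point $w(d)$ shows that the minimizers satisfy $q_d(w)\to0$. They are bounded, because $w\ge0$ and $Q'(d)$ has positive entries. The same comparison shows that each accumulation point minimizes the convex function $K^2\psi_d(w)^2+\varsigma\|w-d\|^2$ on $\Delta(d)$, for the limiting $d$ and $\varsigma$.

For $\mu=0$, the derivative of this function along the segment with respect to $w_2$, at $w(d)=(0,2)$, is

$$-4K^2+9\varsigma/2\le-4K^2+18\theta<0.$$

The derivative at $w(d)$ remains negative for $\mu\le\mu_0$ if $\mu_0$ is small. Hence $w(d)$ is the unique minimizer.

For (6), we multiply the objective by $\rho$ and argue in the same way. Accumulation points then minimize

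$$\max\{K|\psi_d(w)|/Q(d)^2,\ \|w-d\|/Q(d)\}$$

on $\Delta(d)$. For $\mu=0$, the first entry is $K(4-w_2)/4>\sqrt5/2$ and the second is at most $\sqrt5/2$. Thus, for small $\mu_0$, the unique minimizer is again $w(d)$.

In all cases $w-w(d)\to0$ as $\rho\to0$, uniformly in $\mu\in[0,\mu_0]$. With $\mu_0$ small, we can therefore choose $\rho_0$ so that $w_2\ge3/2$ and $w_1\le\mu_0w_2$ whenever $\rho\le\rho_0$. Each step from the box then stays in $\Gamma$ and multiplies $\|u\|_\infty$ by at least $3/2$. This proves the claim.

In [15, Example 3.1], curvature of $P$ changes the ratio of linear convergence. It can also make the solution repelling, so polyhedrality in Corollary 4.1 cannot be replaced by convexity.

**Example 4.2** Fix $\theta>0$. With $Q$ as above and $K\ge1$, let

$$P=\{(x,y,z_1,z_2)\mid x,y\ge0,\ z_1\ge(8x+y)^2,\ z_2\ge(x+8y)^2\},$$

$$\Phi=\big(K^3Q(x,y),\ K^2(z_1+300y^2),\ K^2(z_2+300x^2)\big).$$

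Again $0$ is the only solution, and (8) holds. Let $0<\sigma\le\theta\|\Phi(u)\|$. Take $u=(\rho d,\rho^2\zeta)\in P$ with $\rho\in(0,1]$, $\zeta\in[0,200]^2$, and $d$ as above. Write the next iterate as $(\rho w,\rho^2\eta)$. The objective of (3), divided by $K^4\rho^4$, is

$$K^2q_d(w)^2+\big(\eta_1+300(2\mu w_2-\mu^2)\big)^2+\big(\eta_2+300(2w_1-1)\big)^2+\varsigma\big(\|w-d\|^2+\rho^2\|\eta-\zeta\|^2\big),$$

where now $\varsigma=O(1/K)$ uniformly. Let $K\to\infty$. As before, accumulation points of minimizers minimize the sum of the two middle terms subject to

$$w\in\Delta(d),\qquad\eta_1\ge(8w_1+w_2)^2,\qquad\eta_2\ge(w_1+8w_2)^2.$$

For small $\mu$ and $w$ near $w(d)$, the second of these terms can be made zero, since $256<300$. For $\mu=0$, the minimum of the first over $\eta_1$ is $(4-w_2)^4$. Its derivative along the segment is negative at $w(d)$, and this persists for small $\mu$. By convexity, the limit problem has the unique solution $w=w(d)$, $\eta=(w_2(d)^2,300)$.

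Hence, for small $\mu_0$ and large $K$, we have $w_2\ge3/2$, $w_1\le\mu_0w_2$ and $\eta_i\le200w_2^2$, uniformly in $\rho$, $d$ and $\zeta$. By symmetry the argument can be repeated. Thus LM sequences starting arbitrarily close to $0$ reach points with $\max\{x,y\}>1$.

## 5 A smooth constrained reformulation of complementarity systems

Let $u=(z,x,y)\in\mathbb R^{n_0}\times\mathbb R^n\times\mathbb R^n$, and consider the system

$$G(u)=0,\qquad x\ge0,\quad y\ge0,\quad\langle x,y\rangle=0, \tag{20}$$

where $G$ has a Lipschitz-continuous second derivative near a solution $\bar u$. This is problem (1) with

$$\Phi(u)=(G(u),x\circ y),\qquad P=\mathbb R^{n_0}\times\mathbb R^{2n}_+.$$

The choice $G(x,y)=F(x)-y$ gives the reformulation of the nonlinear complementarity problem studied in [9, 15]. Without strict complementarity, (7) may fail for it even when $F$ is affine. Piecewise smooth reformulations admit quadratic convergence results in such cases [8]; our interest here is in the smooth one.

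Here $I_0$ indexes the coordinates of $(x,y)$ that vanish at $\bar u$, and $E_J=\{v\mid v_J=0\}$.

**Theorem 5.1** *For the above reformulation of (20), the conclusions of Theorem 3.1, including (18), hold in each of the following cases.*

*(a) $\tau\in[1,2)$, and $\|u-\bar u\|=O(\|G(u)\|+\|\min\{x,y\}\|)$ as $u\in P$ tends to $\bar u$.*

*(b) $\tau=1$, and for each $J\subset I_0$ the rank of $G'(u)|_{E_J}$ is constant for $u$ near $\bar u$.*

*In particular, for $\tau=1$ they hold at every solution whenever $G$ is affine.*

*Proof* On $P$ we have $\|\min\{x,y\}\|^2\le\sqrt n\,\|x\circ y\|$. In case (a), the solution is therefore isolated and satisfies (8), so Corollary 4.1 applies.

Consider case (b). For $J\subset I_0$, let $\Omega_J=\{u\in P\mid G(u)=0,\ u_J=0\}$. This set contains $\bar u$. The gradients of its equality constraints, together with those of any subset of the inequality constraints active at $\bar u$, have constant rank near $\bar u$. This relaxed constant rank condition implies a local Lipschitzian error bound (see [18, 2]), that is,

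$$\operatorname{dist}(u,\Omega_J)=O(\|G(u)\|+\|u_J\|)\quad\text{as } u\in P\text{ tends to }\bar u. \tag{21}$$

Given $u\in P$ near $\bar u$, let $J$ select a smaller coordinate from each pair $(x_i,y_i)$. Then $J\subset I_0$, $\Omega_J\subset S$, and $\|u_J\|=\|\min\{x,y\}\|$. Thus (21) implies (8).

To verify stratification, take $s\in S$ near $\bar u$. Let $\mu(s)$ be the minimum of $1$ and of the positive $(x,y)$-coordinates of $s$. Let $J(s)\subset I_0$ index the coordinates complementary to these positive ones, and define $A_sv=(G'(s)v,v_{J(s)})$. Differentiating $x\circ y$ at $s$ shows that

$$\ker\Phi'(s)=\ker A_s,\qquad\|\Phi'(s)v\|\ge\mu(s)\|A_sv\|.$$

For fixed $J,J'\subset I_0$, the operator $v\mapsto(G'(s)v,v_{J'})$ on $E_J$ has kernel $\ker G'(s)\cap E_{J\cup J'}$, which has constant dimension. Its nonzero singular values are thus bounded away from zero near $\bar u$. By Lemma 4.1, there is $c_1>0$ such that, for all $s\in S$ and $u\in P$ near $\bar u$,

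$$c_1\mu(s)\operatorname{dist}(u,Z(s))\le\|\Phi'(s)(u-s)\|.$$

Let $S_j$ consist of the solutions with at most $j$ positive coordinates among those indexed by $I_0$, and let $m=|I_0|$. It suffices to show that $d_j(s)=O(\mu(s))$ for $s\in S_j$ near $\bar u$. For $j=0$ this holds because $\mu(s)$ is then bounded away from zero. For $j\ge1$ and $s\in S_{j-1}$ it is trivial.

If $s\in S_j\setminus S_{j-1}$, then $\mu(s)=s_i$ for some $i\in I_0$. The set $J=\{i\}\cup\{k\in I_0\mid s_k=0\}$ contains a coordinate of each pair, so $\Omega_J\subset S_{j-1}$. By (21), $d_j(s)=O(s_i)$. Theorem 3.1 now applies. $\square$

For the nonlinear complementarity problem, the error bound in (a) follows from semistability of the solution $\bar x$, that is, from $\|x-\bar x\|=O(\|\min\{x,F(x)\}\|)$ (see [14]). The affine case covers linear complementarity problems with arbitrary matrices and the Karush–Kuhn–Tucker systems of arbitrary quadratic programs. It requires neither isolatedness nor strict complementarity.

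## 6 Lagrange systems with critical multipliers

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{22}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have Lipschitz-continuous third derivatives near a feasible point $\bar x$. Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. The Lagrange system is (1) with

$$u=(x,\lambda),\qquad P=\mathbb R^{n+l},\qquad\Phi(u)=(\nabla_x\mathcal L(x,\lambda),h(x)).$$

Assume that the multiplier set $\Lambda=\{\lambda\mid\nabla_x\mathcal L(\bar x,\lambda)=0\}$ is nonempty. It is an affine set parallel to $\Lambda_0=\ker h'(\bar x)^\top$. No constraint qualification is imposed.

Put $W=\ker h'(\bar x)$, and let $H(\lambda)\in\operatorname{Sym}(W)$ be the restriction of the form $\nabla^2_{xx}\mathcal L(\bar x,\lambda)$ to $W$. A multiplier $\bar\lambda\in\Lambda$ is called critical if $N=\ker H(\bar\lambda)$ is nontrivial. The usual local theory excludes such multipliers (see [14]). We replace noncriticality by the following condition:

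$$\text{the map }\ \Lambda_0\to\operatorname{Sym}(N),\quad\eta\mapsto\langle\eta,h''(\bar x)[\cdot,\cdot]\rangle,\ \text{ is onto.} \tag{23}$$

It holds trivially for noncritical multipliers. If $N$ is spanned by one vector $\xi$, it says that $h''(\bar x)[\xi,\xi]\notin\operatorname{im}h'(\bar x)$.

**Theorem 6.1** *Let $f$, $h$ and $\bar x$ be as above.*

*(a) If $\bar\lambda\in\Lambda$ satisfies (23), then for $\tau=1$ the conclusions of Theorem 3.1, including (18), hold at $\bar u=(\bar x,\bar\lambda)$.*

*(b) For Lebesgue-almost every symmetric matrix $A$, problem (22) with the objective $f(x)+\frac12\langle A(x-\bar x),x-\bar x\rangle$ satisfies (23) at every $\bar\lambda\in\Lambda$.*

*Proof* (a) We first show that $\|x-\bar x\|^2=O(\|\Phi(u)\|)$ near $\bar u$. Otherwise there are points $(x^k,\lambda^k)\to\bar u$ with $t_k=\|x^k-\bar x\|>0$, $\Phi(x^k,\lambda^k)=o(t_k^2)$, and $(x^k-\bar x)/t_k\to\xi\ne0$. From $h(x^k)=o(t_k)$ we get $\xi\in W$. Next,

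$$\nabla_x\mathcal L(x^k,\lambda^k)=h'(\bar x)^\top(\lambda^k-\bar\lambda)+\nabla^2_{xx}\mathcal L(\bar x,\lambda^k)(x^k-\bar x)+O(t_k^2).$$

Projecting onto $W$ and dividing by $t_k$ gives $\xi\in N$. For every $\eta\in\Lambda_0$,

$$o(t_k^2)=\langle\eta,h(x^k)\rangle=\tfrac12t_k^2\langle\eta,h''(\bar x)[\xi,\xi]\rangle+o(t_k^2).$$

Thus $\langle\eta,h''(\bar x)[\xi,\xi]\rangle=0$ for all $\eta\in\Lambda_0$, contrary to (23). Since also

$$\operatorname{dist}(\lambda,\Lambda)=O(\|\nabla_x\mathcal L(\bar x,\lambda)\|)=O(\|\Phi(u)\|+\|x-\bar x\|),$$

we obtain (8). It also follows that $S$ coincides with $\{\bar x\}\times\Lambda$ near $\bar u$.

To construct the strata, write $H(\lambda)$ in blocks $H_{ij}$ according to the orthogonal decomposition $W=N\oplus N'$. At $\bar\lambda$, the block $H_{22}$ is invertible and the other blocks vanish. For $\lambda\in\Lambda$ near $\bar\lambda$, define

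$$\Sigma(\lambda)=H_{11}-H_{12}H_{22}^{-1}H_{21}\in\operatorname{Sym}(N).$$

Then $\Sigma(\bar\lambda)=0$, and $\Sigma'(\bar\lambda)$ is the map in (23). Let $\nu(\lambda)$ be the least modulus of a nonzero eigenvalue of $\Sigma(\lambda)$, with $\nu(\lambda)=1$ if $\Sigma(\lambda)=0$.

Split $\mathbb R^{n+l}$ into the subspaces $N\times\{0\}$, $E=N^\perp\times\operatorname{im}h'(\bar x)$, and $\{0\}\times\Lambda_0$. The symmetric matrix $\Phi'(\bar x,\lambda)$ vanishes on the last one. For $\xi_1\in N$ and $(\xi,\eta)\in E$, the $E$-component of $\Phi'(\bar x,\lambda)(\xi_1+\xi,\eta)$ is zero precisely when $\xi=-H_{22}^{-1}H_{21}\xi_1\in N'$ and $\eta$ takes the unique value that cancels the $W^\perp$-component.

Hence the diagonal block $D(\lambda)$ corresponding to $E$ is invertible, and its Schur complement on $N$ is $\Sigma(\lambda)$. Block elimination gives

$$\Phi'(\bar x,\lambda)=T(\lambda)^\top\operatorname{diag}(\Sigma(\lambda),D(\lambda),0)\,T(\lambda),$$

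where $T(\lambda)$ and $D(\lambda)$ are continuous and invertible near $\bar\lambda$. The nonzero singular values of $\Phi'(\bar x,\lambda)$ are therefore at least $c_1\nu(\lambda)$, for some $c_1>0$.

Let $m=\dim N$ and $S_m=S$. For $j<m$, let $S_j$ consist of the points $(\bar x,\lambda)$ with $\lambda\in\Lambda$ near $\bar\lambda$ and $\operatorname{rank}\Sigma(\lambda)\le j$. On $S_0$ we have $\nu(\lambda)=1$.

Suppose that $\operatorname{rank}\Sigma(\lambda)=j\ge1$. Replacing an eigenvalue of modulus $\nu(\lambda)$ by zero gives an operator $Y$ of rank $j-1$. Since $\Sigma'(\bar\lambda)$ is onto, the Lyusternik–Graves theorem yields

$$d_j(\bar x,\lambda)\le\operatorname{dist}(\lambda,\Sigma^{-1}(Y))=O(\|\Sigma(\lambda)-Y\|)=O(\nu(\lambda)).$$

This proves (9), and Theorem 3.1 applies.

(b) The perturbation leaves $\Lambda$ unchanged. It replaces $H(\lambda)$ by $H(\lambda)+A_W$, where $A_W$ is the restriction of the form $A$ to $W$.

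Let $\mathcal M_j\subset\operatorname{Sym}(W)$ be the manifold of operators of rank $j$. Its tangent space at $X$ consists of the forms vanishing on $\ker X\times\ker X$. By Sard's theorem, almost every element of $\operatorname{Sym}(W)$ is a regular value of each of the finitely many $C^\infty$ maps

$$\Lambda\times\mathcal M_j\to\operatorname{Sym}(W),\qquad(\lambda,X)\mapsto X-H(\lambda).$$

As $A\mapsto A_W$ is a linear surjection, $A_W$ is such a value for almost every $A$.

Fix such an $A$, take any $\bar\lambda\in\Lambda$, and let $X=H(\bar\lambda)+A_W\in\mathcal M_j$. By regularity, every form on $W$ is the sum of a tangent vector to $\mathcal M_j$ at $X$ and a form $\langle\eta,h''(\bar x)[\cdot,\cdot]\rangle$ with $\eta\in\Lambda_0$. Restricting to $N=\ker X$ gives (23). $\square$

**Remark 6.1** The perturbation in (b) does not in general remove critical multipliers. Suppose that $\dim W$ is odd and that $\langle\eta,h''(\bar x)[\cdot,\cdot]\rangle$ is nondegenerate on $W$ for some $\eta\in\Lambda_0$. Then $\det(H(\lambda+t\eta)+A_W)$ has odd degree in $t$, so critical multipliers exist for every $A$.

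The linear rate in (a) cannot be improved to a superlinear one. For $f=0$ and $h(x)=x^2/2$ on $\mathbb R$, condition (23) holds at $\bar\lambda=0$. The LM step with $\sigma=\theta\|\Phi\|$ maps $(x,0)$ to $\big(\frac{1+\theta}{2+\theta}x,0\big)$.

## 7 Concluding remarks

For stratified constrained equations, the square-root error bound is necessary and sufficient for uniform local linear convergence of the full-step LM method with parameter proportional to the residual. No 2-regularity is involved, and the starting point may be any feasible point near the solution. Unlike the results in [15], ours do not identify the asymptotic ratio, nor the limit when the solution is nonisolated. Example 4.1 shows that a theory on full neighborhoods under the same assumptions is impossible for the GN and LPN methods, and for the LM method with $\tau\ge2$.

Some questions remain. For depth $m\ge1$ and $\tau>1$, we proved convergence only for $\tau<\tau_m$, without a linear rate, and we do not know whether this threshold is sharp. We also do not know whether Theorem 6.1 extends to inequality constraints without strict complementarity. Finally, in view of Example 4.2, non-polyhedral sets for which (9) fails will require further assumptions or a safeguard in the method.

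## References

1. M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming, and P.T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. *Adv. Comput. Math.* 45 (2019), 2771–2806. arXiv:1703.07461.
2. R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program.* 135 (2012), 255–273.
3. R. Behling and A. Fischer. A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods. *Optim. Lett.* 6 (2012), 927–940.
4. D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024).
5. M. Díaz, L. Jiang, and A.G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. arXiv:2509.11486 (2025).
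6. F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: Nonsmooth equations, KKT systems, and nonisolated solutions. *Math. Program.* 146 (2014), 1–36.
7. J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. *Computing* 74 (2005), 23–39.
8. A. Fischer, M. Herrich, A.F. Izmailov, and M.V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Comput. Optim. Appl.* 63 (2016), 425–459.
9. A. Fischer, A.F. Izmailov, and M.V. Solodov. Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. *J. Optim. Theory Appl.* 180 (2019), 140–169.
10. A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* 35 (1980), 95–111.
11. M. Hanke. A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. *Inverse Problems* 13 (1997), 79–95.
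12. A.J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
13. A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. *Math. Program.* 167 (2018), 355–379.
14. A.F. Izmailov and M.V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, Cham (2014).
15. A.F. Izmailov and M.V. Solodov. On local behavior of Newton-type methods near critical solutions of constrained equations. *J. Optim. Theory Appl.* (2024).
16. C. Kanzow, N. Yamashita, and M. Fukushima. Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. *J. Comput. Appl. Math.* 172 (2004), 375–397.
17. N. Marumo, T. Okuno, and A. Takeda. Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares. arXiv:2004.08259 (2020).
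18. L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization* 60 (2011), 429–440.
19. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.* 15 (2001), 239–249.
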